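# Approximate Team-Maxmin Equilibria in Undirected Network Security Games: Bounded Supports and Near-Linear Time for Fixed Team Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A Team-Maxmin Equilibrium (TME) describes optimal play by teammates who randomize independently against an adversary. This paper studies TMEs in network security games, where each of $k$ officers guards one edge and the adversary chooses among exponentially many paths. Existing algorithms grow a restricted game, with no useful bound on its size or on their running time. We consider undirected networks with payoffs in $[0,1]$ and additive error $\epsilon$. First, we prove that some $\epsilon$-TME uses a number of edges and paths bounded by a function of $k$ and $\epsilon$ alone, however large the network is. The proof rests on a new sparsification theorem for graphs with vector weights. Second, for fixed $k$ and $\epsilon$, we compute the team's strategies in linear time and the whole equilibrium in near-linear time, although with very large constants. Finally, we show that neither parameter can be left free unless P = NP. Two officers admit no fully polynomial approximation scheme, and for unbounded teams the best additive error achievable in polynomial time is exactly $1/e$.

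## 1. Introduction

Zero-sum games between two players reduce to linear programs. This reduction is lost when one side is a team whose members cannot share randomness. The natural solution is then the Team-Maxmin Equilibrium (TME), the Nash equilibrium that is best for the team (von Stengel & Koller, 1997). It is defined by a non-convex program and is NP-hard to compute even with two teammates (Hansen et al., 2008; Borgs et al., 2010).

This paper concerns TMEs in network security games. Each officer secretly picks a road in her sector, while the adversary picks a route to a target. The payoff table is exponentially large. Motivated by these games, Zhang & An (2020) extended Incremental Strategy Generation (ISG) to TMEs. Their algorithms enlarge a restricted game until its solution is a TME of the full game, and the faster of them performs well on random road networks.

However, their guarantee is only that the process terminates. ISG is useful when a few strategies suffice, so two basic questions remain. Does a small restricted game containing an approximate TME always exist? Can one be found efficiently? The standard sampling argument does not answer either question, because its support bound is logarithmic in the number of paths and can therefore be as large as the network.

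We answer both questions for undirected networks with $m$ edges, $k$ officers, arbitrary sectors, and any number of targets with values in $[0,1]$. All errors are additive.

First, **the required size does not depend on the network**. The team has an $\epsilon$-optimal profile in which each officer uses at most $\exp(O((k/\epsilon)^2\log^2(k/\epsilon)))$ edges (Theorem 2). This follows from a statement about graphs: vector weights can be concentrated on boundedly many edges without making any pair of vertices noticeably cheaper to connect, in the Pareto sense (Theorem 1).

Second, **such strategies can be found in linear time for fixed $k$ and $\epsilon$**. We compute an $\epsilon$-optimal profile in time $f(k,\epsilon)\,m$. In time $f(k,\epsilon)\,m\log^2m$ we compute an $\epsilon$-TME in which the adversary's support is also bounded in terms of $k$ and $\epsilon$ (Theorem 3). The function $f$ is computable but far too large for practical use.

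Finally, **both parameters must be fixed**, unless P = NP. With two officers, inverse-polynomial error is NP-hard (Theorem 4). When $k$ is part of the input, error $1/e$ is achievable in polynomial time and every smaller constant is NP-hard (Theorem 5).

## 2. Related Work

Washburn & Wood (1995) solved the game with one inspector and one target by minimum cuts. For coordinated officers, Tsai et al. (2010) used a linear program over marginals and Jain et al. (2011) gave a double oracle algorithm. The closest work is Zhang & An (2020), who treat independent officers. They show that ordinary ISG can stop at a poor equilibrium, and they repair it with a stronger expansion rule. To our knowledge, no network-independent support bound and no polynomial-time approximation scheme has been published for this model, even for two officers.

For general games, sampling (Althöfer, 1994; Lipton & Young, 1994) gives supports logarithmic in the number of adversary actions. This yields quasi-polynomial approximation for explicitly given games (Hansen et al., 2008; Basilico et al., 2017). Section 4.1 shows that sampling cannot give our bound. Anagnostides et al. (2023) compute approximate Nash equilibria against one adversary in time polynomial in the numbers of actions, but these equilibria need not be good for the team. With two opposing teams, even Nash equilibria are PPAD-hard (Anagnostides et al., 2026). Our construction of the adversary's strategy is a quantitative form of the argument of von Stengel & Koller (1997), as is the extension step of Anagnostides et al. (2023).

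Several tools come from elsewhere. Section 4.3 uses random halving, familiar from discrepancy theory (Matoušek, 1999), and the Shapley–Folkman lemma (Starr, 1969). Its search for a long stretch with stable connectivity is inspired by factorization forests (Simon, 1990). Section 5 uses the treewidth reduction of Marx et al. (2013). That method finds a bounded number of edges subject to cut constraints, and our support theorem is what makes it applicable to mixed strategies. Section 6 draws on the hardness of two-objective cuts (Papadimitriou & Yannakakis, 2000) and on the partition systems of Feige (1998).

## 3. Preliminaries

A *network security game* is played on a connected undirected multigraph $G=(V,E)$ with $m\ge2$ edges. It has a source $s$ and a nonempty set of targets $t\neq s$ with values $c(t)\in[0,1]$. Several sources can be merged into one. Officer $i\in[k]$ chooses an edge from a nonempty *sector* $E_i\subseteq E$, and sectors may overlap. The adversary chooses a path $P$ from $s$ to a target, whose value we denote by $c(P)$. All paths are simple. The adversary wins $c(P)$ from the team if $P$ avoids all chosen edges, and wins nothing otherwise.

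A *profile* is $x=(x_1,\dots,x_k)$ with $x_i\in\Delta(E_i)$. Writing $x_i(S)=\sum_{e\in S}x_i(e)$, put

$$U(x,P)=c(P)\prod_{i=1}^k\bigl(1-x_i(P)\bigr),\qquad \bar U(x)=\max_PU(x,P),\qquad v^*=\min_x\bar U(x).$$

The profile $x$ is *$\epsilon$-optimal* if $\bar U(x)\le v^*+\epsilon$. Let $q$ be a distribution over paths. The pair $(x,q)$ is an *$\epsilon$-TME* if $x$ is $\epsilon$-optimal and no single player can move $U(x,q)$ in their own favor by more than $\epsilon$. This implies $|U(x,q)-v^*|\le\epsilon$, so it meets the definition of Zhang & An (2020). A profile is *$B$-uniform* if all its probabilities are multiples of $1/B$. Running times in Section 5 count arithmetic operations at unit cost.

For $z\in\mathbb R^k$, let $|z|$ be the $\ell_1$ norm, and let

$$\|z\|_+=\sum_i\max\{z_i,0\}=\max_{\lambda\in[0,1]^k}\lambda\cdot z .$$

This quantity is subadditive. Changing one coordinate at a time gives

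$$\prod_i(1-z'_i)\le\prod_i(1-z_i)+\|z-z'\|_+\qquad(z,z'\in[0,1]^k).\tag{1}$$

A *weighting* is a map $x:E\to\mathbb R^k_{\ge0}$. The *mass* of an edge set $S$ is $|x(S)|$, and the mass of $x$ is $|x(E)|$. Distances refer to the edge lengths $|x(e)|$. A profile is a weighting of mass $k$.

## 4. Small Supports in Network Security Games

This section shows that the team needs only boundedly many edges. We first explain why sampling fails. We then make the network narrow, and show how to remove weighted edges from a narrow network.

### 4.1. Limitations of Sampling

**Proposition 1.** *For every $B$, there is a game with $v^*=1/2$ and an optimal profile whose empirical version $\hat x$, formed from $B$ independent samples, has $\bar U(\hat x)=1$ with probability at least $0.99$.*

*Proof.* Take one officer, one target of value 1, and a chain of $L$ pairs of parallel edges. Two paths partition the edges, so $v^*\ge1/2$. The uniform strategy attains this value. The sample contains both edges of some pair with probability at most $B^2/(2L)$, and otherwise some path avoids it. Take $L=50B^2$. □

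Here the officer could simply put all her probability on one pair. With several officers, different parts of the network offer the adversary different trade-offs between them, and the product payoff is sensitive to those trade-offs. The following definition preserves them while allowing the coverage of an individual path to change completely.

A weighting $y$ is an *$\eta$-proxy* for $x$ if:

- **(P1)** each $y(e)$ is a nonnegative multiple of $x(e)$;
- **(P2)** $\|y(E)-x(E)\|_+\le\eta$;
- **(P3)** for every path $P$ between any two vertices, there is a path $Q$ with the same ends such that $\|x(Q)-y(P)\|_+\le\eta$.

In (P3) it suffices to find a walk $Q$, with edges counted by multiplicity, because a walk contains a path with the same ends. By subadditivity, an $\eta'$-proxy for an $\eta$-proxy for $x$ is an $(\eta+\eta')$-proxy for $x$.

### 4.2. Reducing the Width

Given an order $e_1,e_2,\dots$ of the edges, the *boundary* at position $p$ is the set of vertices incident both to an edge of index at most $p$ and to an edge of larger index. The *width* of the order is the largest size of a boundary.

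**Lemma 1.** *Let $x$ be a weighting of mass $M$ on a connected graph. Let $0<\delta\le1/2$ and $H=\lceil(2/\delta)\ln(1/\delta)\rceil$. The vertices can be partitioned into connected induced subgraphs such that:*

1. *the diameters of these subgraphs sum to at most $3\delta M$;*
2. *contracting them and deleting loops gives a graph with an edge order of width at most $4H/\delta+1$.*

*Proof.* We build a tree of connected induced subgraphs, with the whole graph at depth 0. Consider a node $K$. Let $\mu$ be its mass, and let $\rho$ be the largest distance within $K$ from one fixed vertex. If $\rho\le\delta\mu$ or the depth is $H$, make $K$ a leaf.

Otherwise, sort the vertices of $K$ by that distance. Give each gap between consecutive vertices a length equal to the difference of their distances. These lengths sum to $\rho$. Every gap is crossed by an edge, and every edge is at least as long as the gaps it crosses combined.

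Call a gap *thin* if at most $2/\delta$ edges of $K$ cross it. The other gaps have total length at most $\delta\mu/2$, so the thin gaps have total length greater than $\delta\mu/2$. Hence the edges crossing thin gaps have mass at least $\delta\mu/2$. Remove these edges, and let the resulting components be the children of $K$. Each child lies in one of the intervals into which the thin gaps cut the vertex order.

The leaves partition the vertices. The total mass falls by a factor of at least $1-\delta/2$ per level, so the leaves at depth $H$ have total mass at most $\delta M$. Their diameters therefore sum to at most $\delta M$. Every other leaf has diameter at most $2\rho\le2\delta\mu$. This proves the first claim.

Order the children of each node by their intervals, and list the leaves depth first. Each edge of the contracted graph was removed at exactly one node. Fix a gap between consecutive leaves. An edge crossing it was removed at a node with leaves on both sides of the gap, and there are at most $H$ such nodes. At such a node, the gap either is a thin gap or lies inside an interval. In the second case, the edge crosses one of the at most two thin gaps bounding that interval. Thus at most $4H/\delta$ edges cross the gap.

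Finally, order the edges by their later endpoint. If $e_p$ has later endpoint $v$, then every boundary vertex at $p$ other than $v$ is the earlier end of an edge crossing the gap just before $v$. This proves the second claim. □

### 4.3. Removing Weighted Edges

Suppose many small pieces are connected in series, and we double the weights on some and erase the weights on the others. The next lemma gives a linear condition under which the adversary gains little.

**Lemma 2.** *Let $Z_1,\dots,Z_J\subset\mathbb R^k_{\ge0}$ be finite nonempty sets of vectors of norm at most $b$, and let $h_l(\lambda)=\min_{z\in Z_l}\lambda\cdot z$. Suppose $\sigma\in\{-1,1\}^J$ satisfies $|\sum_l\sigma_lh_l(\lambda)|\le\Delta$ for all $\lambda\in[0,1]^k$. Then for all $z_l\in Z_l$ there are $z'_l\in Z_l$ with*

$$\Bigl\|\sum_lz'_l-\sum_l(1+\sigma_l)z_l\Bigr\|_+\le\Delta+kb .$$

*Proof.* Let $g=\sum_l(1+\sigma_l)z_l$, and let $Z$ be the convex hull of $Z_1+\dots+Z_J$. For every $\lambda\in[0,1]^k$,

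$$\lambda\cdot g\ge\sum_l(1+\sigma_l)h_l(\lambda)\ge\sum_lh_l(\lambda)-\Delta=\min_{z\in Z}\lambda\cdot z-\Delta .$$

By the minimax theorem, some $z\in Z$ has $\|z-g\|_+\le\Delta$. The Shapley–Folkman lemma writes $z=\sum_l\hat z_l$, where $\hat z_l\in\operatorname{conv}Z_l$ for every $l$ and $\hat z_l\in Z_l$ for all but at most $k$ indices. Replace each exceptional term by any member of $Z_l$, at a cost of at most $b$. □

A narrow network need not contain any pieces in series. We show that, at a suitable scale, part of it behaves as if it did. The resulting error per removed edge is polynomially smaller than $1/N$, where $N$ is the number of weighted edges, so the errors are summable.

**Lemma 3.** *Let a graph have an edge order of width at most $w$, where $w$ is a positive integer. Let $x$ be a weighting of mass at most 1 with $N\ge(9kw)^{32w}$ nonzero edges. Then for some $n\ge1$, $x$ has a $2nN^{-1-1/(8w)}$-proxy with $N-n$ nonzero edges.*

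*Proof.* Put $R=\lfloor N^{1/(4w)}\rfloor$, so that $R^{1/4}\ge81k^2w^2$. Put $r_j=R^{4j}/N$ for $0\le j\le w$.

**Step 1: choosing a scale.** Call a position *$j$-stable* if any two of its boundary vertices at distance at most $r_{j+1}$ are at distance at most $wr_j$.

Every position is $j$-stable for some $j<w$. To see this, join two boundary vertices when their distance is at most $r_j$. As $j$ runs from 0 to $w$, the components give $w+1$ successively coarser partitions of a set of size at most $w$. Two consecutive partitions coincide, say those for $j$ and $j+1$. A pair within distance $r_{j+1}$ is then joined by fewer than $w$ steps, each of length at most $r_j$.

Fix $j<w$ such that at least $N/w$ positions $p$ with $x(e_p)\ne0$ are $j$-stable. Call these positions *marked*.

**Step 2: choosing slabs.** Give position $p$ the time

$$\tau(p)=\sum_{a\le p,\ x(e_a)\ne0}\bigl(1+N|x(e_a)|\bigr).$$

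Marked positions have times in $(0,2N]$. The edges between two positions have mass at most $1/N$ times the difference of their times.

Put $\Lambda=R^{4j+2}$ and $b=\Lambda/N$. Since $R^2\Lambda\le N$, we can cover $(0,2N]$ by at most $3N/(R^2\Lambda)$ half-open intervals of length $R^2\Lambda$. One of them contains at least $R^2\Lambda/(3w)$ marked positions. Divide it into $R^2$ cells of length $\Lambda$, and select the first and last marked position of each cell that has any.

Let the selected positions be $p_0<\dots<p_L$, with boundaries $Y_0,\dots,Y_L$. Then $L+1\le2R^2$. *Slab* $l$ is the edge set $S_l=\{e_p:p_{l-1}<p\le p_l\}$. It is *short* if $p_{l-1}$ and $p_l$ lie in the same cell. Let $I$ be the subgraph formed by all the slabs. We have three facts:

- $I$ has mass at most $R^2\Lambda/N=r_{j+1}$.
- There are at most $R^2$ short slabs, each of mass at most $b$.
- The short slabs contain at least $R^2\Lambda/(3w)-R^2\ge R^2\Lambda/(6w)$ nonzero edges, since only the first marked position of each cell is missed.

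Let $K$ be a component of $I$. The first fact and stability give

$$\operatorname{dist}(u,v)\le wr_j=wb/R^2\qquad\text{for all }u,v\in K\cap Y_l.\tag{2}$$

**Step 3: choosing signs.** A *$K$-crossing* of slab $l$ is a path from $K\cap Y_{l-1}$ to $K\cap Y_l$ using only edges of $S_l$. It may have no edges. Let $h^K_l(\lambda)$ be the minimum of $\lambda\cdot x(C)$ over all $K$-crossings $C$ of slab $l$, or 0 if there are none.

Give the short slabs independent uniform signs $\sigma_l$. Consider the following sums over short slabs:

- $\sum_{\alpha<l\le\beta}\sigma_lh^K_l(\lambda)$, for all $\alpha<\beta$, all components $K$ meeting some $Y_l$, and all $\lambda\in\{0,1/R,\dots,1\}^k$;
- $\sum_l\sigma_l\,\lambda\cdot x(S_l)$, for all $\lambda\in\{0,1\}^k$.

There are at most $4R^4\cdot2wR^2\cdot(R+1)^k+2^k\le R^{2k+7}$ sums. Each has at most $R^2$ terms of absolute value at most $b$. By Hoeffding's inequality, each exceeds $R^{5/4}b$ in absolute value with probability at most $2e^{-\sqrt R/2}$. We have $2R^{2k+7}e^{-\sqrt R/2}<1$, because $\ln R\le4R^{1/4}$ and $R^{1/4}>16k+64$. So we can fix signs for which no sum exceeds $R^{5/4}b$ in absolute value.

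For a short slab, $h^K_l$ is $b$-Lipschitz in the maximum norm. Rounding $\lambda$ to the grid changes a sum by at most $Rb$, and therefore

$$\Bigl|\sum_{\alpha<l\le\beta,\ l\text{ short}}\sigma_lh^K_l(\lambda)\Bigr|\le2R^{5/4}b\qquad\text{for all }\lambda\in[0,1]^k.\tag{3}$$

Set $y=(1+\sigma_l)x$ on each short slab $S_l$, and $y=x$ elsewhere. Reversing all signs preserves the bounds above. We may thus assume that the number $n$ of nonzero edges that become zero satisfies

$$n\ge R^2\Lambda/(12w)=R^2Nb/(12w).\tag{4}$$

Property (P1) is immediate. The second family of sums gives (P2) with error $R^{5/4}b$.

**Step 4: rerouting a path.** Let $P$ be a path. It can pass between $I$ and the other edges only at vertices of $Y_0\cup Y_L$. Since $P$ is simple, it has at most $w+1$ maximal subpaths made of edges of $I$. We keep the rest of $P$, on which $x=y$, and reroute each of these subpaths.

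Let $P'$ be one of them, lying in a component $K$ of $I$. It can change slabs only at vertices of $\bigcup_lY_l$. If it has no such vertex, it lies in one slab, and we keep it with error at most $b$.

Otherwise, let $a\in Y_\alpha$ and $a'\in Y_\beta$ be its first and last vertices in $\bigcup_lY_l$. Reversing $P'$ if necessary, assume $\alpha\le\beta$. The parts before $a$ and after $a'$ each lie in one slab. We keep them, with total error at most $2b$.

The part from $a$ to $a'$ contains a $K$-crossing $C_l$ of every slab $l$ with $\alpha<l\le\beta$. Indeed, call a vertex *left* if it meets an edge of the graph of index at most $p_{l-1}$, and *right* if it meets one of index greater than $p_l$. Then $a$ is left and $a'$ is right. Take the first right vertex of this part, and the last left vertex at or before it. All edges between these two vertices lie in $S_l$. The left vertex is in $Y_{l-1}$ and the right vertex is in $Y_l$, as required.

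The crossings are edge-disjoint, so the part from $a$ to $a'$ has $y$-weight at least $\sum_ly(C_l)$ in every coordinate. If slab $l$ is not short, put $C'_l=C_l$. For the short slabs with $\alpha<l\le\beta$, apply Lemma 2 and (3), taking $Z_l$ to be the set of $x$-weights of the $K$-crossings of slab $l$. We obtain $K$-crossings $C'_l$ with

$$\Bigl\|\sum_{\alpha<l\le\beta}x(C'_l)-\sum_{\alpha<l\le\beta}y(C_l)\Bigr\|_+\le2R^{5/4}b+kb .$$

Join $a,C'_{\alpha+1},\dots,C'_\beta,a'$ into a walk using shortest paths. There are at most $2R^2$ joins, each between two vertices of some $K\cap Y_l$. By (2), their total length is at most $2wb$.

The error for $P'$ is thus at most $(2R^{5/4}+k+2w+2)b\le3R^{5/4}b$. By (4), the error for $P$ is at most

$$6wR^{5/4}b\le\frac{72w^2n}{R^{3/4}N}\le\frac n{N\sqrt R}\le2nN^{-1-1/(8w)} .$$

This also bounds the error in (P2). □

### 4.4. Supports Independent of the Network

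We now combine the two reductions.

**Theorem 1.** *Let $0<\delta\le1/2$. Every weighting $x:E\to\mathbb R^k_{\ge0}$ of mass $M$ on a connected undirected multigraph has a $\delta M$-proxy with at most $\exp(O(\delta^{-2}\log^2(k/\delta)))$ nonzero edges.*

*Proof.* The case $M=0$ is trivial, so scale to $M=1/2$. Apply Lemma 1 with $\delta/6$. The contracted parts have total diameter at most $\delta/4$. The contracted graph has an order of width at most an integer $w=O(\delta^{-2}\log(1/\delta))$.

Put $N_0=\lceil72kw/\delta\rceil^{32w}$ and $\gamma=1/(8w)$. In the contracted graph, apply Lemma 3 as long as more than $N_0$ edges are nonzero. Only the weights change, so the width bound persists. Charge the error of a step from $N$ to $N-n$ equally to the integers in $(N-n,N]$. The accumulated error never exceeds

$$2\sum_{\nu\ge1}\max\{\nu,N_0\}^{-1-\gamma}\le2(1+8w)N_0^{-\gamma}\le\delta/4 .$$

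In particular, (P2) keeps the mass below 1, so every application of Lemma 3 is valid.

Let $y$ be the final weighting, extended by zero inside the contracted parts. It satisfies (P1) and (P2). A path $P$ in the original graph maps to a walk in the contracted graph. Hence the contracted graph has a path $\bar Q$ with corresponding ends and $\|x(\bar Q)-y(P)\|_+\le\delta/4$. This path visits each part at most once. It lifts to a path between the ends of $P$ with additional length at most $\delta/4$.

The total error is at most $\delta/2=\delta M$. Finally, $\log N_0=O(\delta^{-2}\log^2(k/\delta))$. □

**Theorem 2.** *For all $k$ and $0<\eta\le1/2$, there is a computable integer $B=\exp(O((k/\eta)^2\log^2(k/\eta)))$ such that every undirected network security game with $k$ officers has a $B$-uniform $\eta$-optimal profile. In this profile each officer uses at most $B$ edges.*

*Proof.* Let $x^*$ be optimal. Theorem 1 with $\delta=\eta/(3k)$ gives an $(\eta/3)$-proxy $y$ with at most $N_0$ nonzero edges. By (P1), $y_i$ vanishes outside $E_i$.

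Scale down each $y_i$ whose total exceeds 1 so that its total is 1. By (P2), this removes mass at most $\eta/3$. Next, round all entries down to multiples of $1/B$, where $B=\lceil3kN_0/\eta\rceil$. This removes at most another $\eta/3$. Put each officer's unused probability on any edge of her sector, and call the resulting profile $x$.

For each adversary path $P$, (P3) gives a path $Q$ to the same target with $\|x^*(Q)-x(P)\|_+\le\eta$. By (1), $U(x,P)\le U(x^*,Q)+\eta\le v^*+\eta$. □

## 5. Computing an $\epsilon$-TME

Theorem 2 leaves at most $m^{kB}$ candidate profiles. This section finds the best of them in linear time and then completes it to an equilibrium.

### 5.1. Computing the Team's Strategies

We use two known results.

**Treewidth reduction** (Marx et al., 2013, Section 2). Let $G'$ be a graph, $X$ a set of terminals and $\kappa$ an integer. For fixed $\kappa$ and $|X|$, one can compute in linear time a vertex set $W\supseteq X$ that contains every inclusion-minimal vertex separator of size at most $\kappa$ between two terminals. One also obtains a graph on $W$, called the torso, whose treewidth is bounded in terms of $\kappa$ and $|X|$. A subset of $W$ separates two terminals in the torso exactly when it does so in $G'$.

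**Courcelle's theorem** (Courcelle, 1990; search version in Flum et al., 2002). Fix a monadic second-order formula and a treewidth bound. On labeled graphs within that bound, one can find a satisfying assignment to the free variables, or report that none exists, in linear time.

**Lemma 4.** *If the targets have $r$ distinct values, a $B$-uniform profile minimizing $\bar U$ can be found in time $g(k,B,r)\,m$ for a computable function $g$.*

*Proof.* Let $D_j$ be the set of targets with the $j$th value $c_j$. A $B$-uniform profile assigns an edge of $E_i$ to each *slot* $(i,a)\in[k]\times[B]$, with repetitions allowed. For a set $S$ of slots, let $S_i$ be the slots in $S$ that belong to officer $i$. Then $\bar U(x)\le v$ is equivalent to the following condition:

> Whenever $c_j\prod_i(1-|S_i|/B)>v$, the edges assigned to slots outside $S$ separate $s$ from $D_j$.

Indeed, a path to $D_j$ avoiding those edges has payoff greater than $v$. Conversely, a path with payoff greater than $v$ violates the condition for the set $S$ of slots that it meets.

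Form $G'$ by subdividing every edge and adding, for each $j$, a vertex $t_j$ adjacent to all of $D_j$. Identify each edge with its subdividing vertex. An edge set $Z$ separates $s$ from $D_j$ in $G$ exactly when $Z\cup\{t_{j'}:j'\ne j\}$ separates $s$ from $t_j$ in $G'$.

Apply treewidth reduction with $X=\{s,t_1,\dots,t_r\}$ and $\kappa=kB+r$. Each separator required by the condition contains a minimal one, which lies in $W$. So a valid assignment stays valid if every slot whose edge lies outside $W$ is left empty. Conversely, a valid partial assignment stays valid however its empty slots are filled.

It therefore suffices to search for a partial assignment in the torso, with labels for the sectors and terminals. The condition is a conjunction of at most $r2^{kB}$ separation statements, each expressible in monadic second-order logic. Courcelle's theorem applies. Try the at most $r(B+1)^k$ possible values of $\bar U$, and return an assignment for the smallest feasible one. □

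### 5.2. Completing the Equilibrium

The adversary also needs only boundedly many strategies. The proof is in Appendix A.

**Lemma 5.** *Let the targets have $r$ distinct values, let $0<\eta\le1$, and let $x$ be an $\eta$-optimal profile supported on an edge set $F$. There is a distribution $q$ on at most $r2^{|F|}\lceil1/\sqrt\eta\,\rceil$ paths such that $(x,q)$ is a $4k\sqrt\eta$-TME. It can be found in time $g(k,\eta,r,|F|)\,m\log^2m$ for a computable function $g$.*

The full procedure is as follows.

> **Algorithm 1.** Computing an $\epsilon$-TME
> 1. Round the target values down to multiples of $\epsilon/4$.
> 2. Set $\eta=(\epsilon/(8k))^2$, and take $B$ from Theorem 2.
> 3. Compute a best $B$-uniform profile $x$ by Lemma 4.
> 4. Compute $q$ by Lemma 5.
> 5. Return $(x,q)$.

**Theorem 3.** *There is a computable function $f$ such that, for every undirected network security game and every rational $0<\epsilon\le1/2$:*

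1. *An $\epsilon$-optimal profile can be computed in time $f(k,\epsilon)\,m$.*
2. *Algorithm 1 computes an $\epsilon$-TME in time $f(k,\epsilon)\,m\log^2m$. In it, each officer uses at most $2^{\operatorname{poly}(k/\epsilon)}$ edges and the adversary uses at most $2^{2^{\operatorname{poly}(k/\epsilon)}}$ paths.*

*Proof.* The rounded game has $r\le4/\epsilon+1$ target values. By Theorem 2 and Lemma 4, Line 3 finds an $\eta$-optimal profile of that game in linear time, with $|F|\le kB$. By Lemma 5, $(x,q)$ is an $(\epsilon/2)$-TME of the rounded game, with the stated supports and running time.

Rounding changes every payoff, and hence $v^*$, by at most $\epsilon/4$. Thus $(x,q)$ is an $\epsilon$-TME of the original game. Stopping after Line 3 gives the first claim. □

## 6. Limits of Efficient Approximation

Theorem 3 fixes both the accuracy and the team size. The next two results show that both restrictions are needed, even with disjoint sectors as in Zhang & An (2020). Their proofs are in Appendix B.

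**Theorem 4.** *With two officers, disjoint sectors and one target, it is NP-hard to distinguish $v^*\le v$ from $v^*>v+1/(25m^3)$ for a given $v$. Unless P = NP, no algorithm finds an $\epsilon$-optimal profile in these games in time polynomial in $m$ and $1/\epsilon$.*

**Theorem 5.** *When $k$ is part of the input, a $(1/e)$-optimal profile can be computed in polynomial time. For every fixed $0<\gamma<1/e$, it is NP-hard to distinguish $v^*=0$ from $v^*\ge1/e-\gamma$, even with disjoint sectors, one target and a series-parallel network. Unless P = NP, no polynomial-time algorithm finds an $\epsilon$-optimal profile for any fixed $\epsilon<1/e$.*

## 7. Conclusion and Future Work

In undirected network security games, an approximate TME always lies in a restricted game whose size depends only on the team size and the accuracy. For fixed values of these parameters, such an equilibrium can be found in near-linear time. This confirms the premise of strategy generation in these games, though it does not bound the number of iterations of existing ISG algorithms. It remains open whether supports polynomial in $k/\epsilon$ suffice, and whether Theorem 2 holds on directed networks.

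## References

Althöfer, I. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

Anagnostides, I., Kalogiannis, F., Panageas, I., Vlatakis-Gkaragkounis, E.-V., and McAleer, S. Algorithms and complexity for computing Nash equilibria in adversarial team games. In *EC*, 2023.

Anagnostides, I., Panageas, I., Sandholm, T., and Yan, J. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.

Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021. arXiv:2010.00970.

Basilico, N., Celli, A., De Nittis, G., and Gatti, N. Team-maxmin equilibrium: Efficiency bounds and algorithms. In *AAAI*, 2017.

Borgs, C., Chayes, J., Immorlica, N., Kalai, A. T., Mirrokni, V., and Papadimitriou, C. The myth of the folk theorem. *Games and Economic Behavior*, 70(1), 2010.

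Courcelle, B. The monadic second-order logic of graphs. I. *Information and Computation*, 85(1), 1990.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

Flum, J., Frick, M., and Grohe, M. Query evaluation via tree-decompositions. *Journal of the ACM*, 49(6), 2002.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

Hansen, K. A., Hansen, T. D., Miltersen, P. B., and Sørensen, T. B. Approximability and parameterized complexity of minmax values. In *WINE*, 2008.

Jain, M., Korzhyk, D., Vaněk, O., Conitzer, V., Pěchouček, M., and Tambe, M. A double oracle algorithm for zero-sum security games on graphs. In *AAMAS*, 2011.

Lipton, R. J. and Young, N. E. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

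Marx, D., O'Sullivan, B., and Razgon, I. Finding small separators in linear time via treewidth reduction. *ACM Transactions on Algorithms*, 9(4), 2013. arXiv:1110.4765.

Matoušek, J. *Geometric Discrepancy*. Springer, 1999.

Papadimitriou, C. H. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

Simon, I. Factorization forests of finite height. *Theoretical Computer Science*, 72(1), 1990.

Starr, R. M. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 1969.

Tsai, J., Yin, Z., Kwak, J., Kempe, D., Kiekintveld, C., and Tambe, M. Urban security: Game-theoretic resource allocation in networked domains. In *AAAI*, 2010.

von Stengel, B. and Koller, D. Team-maxmin equilibria. *Games and Economic Behavior*, 21(1–2), 1997.

Washburn, A. and Wood, K. Two-person zero-sum games for network interdiction. *Operations Research*, 43(2), 1995.

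Zhang, Y. and An, B. Converging to team-maxmin equilibria in zero-sum multiplayer games. In *ICML*, 2020.

## Appendix

### A. A Sparse Strategy for the Adversary

*Proof of Lemma 5.* Put $\theta=\sqrt\eta$. For a profile $y$, define

$$\Phi(y,P)=(1-\theta)U(x,P)+\frac\theta k\sum_iU\bigl((y_i,x_{-i}),P\bigr).$$

This is the first-order expansion of $U(x+\frac\theta k(y-x),P)$. The remainder has absolute value at most $\sum_{j\ge2}\binom kj(\theta/k)^j\le\theta^2$. Hence

$$\max_P\Phi(y,P)\ge v^*-\eta\qquad\text{for every profile }y.\tag{5}$$

**Best responses.** For $S\subseteq F$, let

$$\Phi_S(y,P)=c(P)\Bigl[(1-\theta)\prod_j(1-x_j(S))+\frac\theta k\sum_i(1-y_i(P))\prod_{j\ne i}(1-x_j(S))\Bigr].$$

If $P\cap F\subseteq S$, then $\Phi(y,P)\ge\Phi_S(y,P)$, with equality when $P\cap F=S$. The bracket is a constant minus the length of $P$ under nonnegative edge lengths. We can therefore maximize $\Phi(y,\cdot)$ by running Dijkstra's algorithm from $s$ in $G-(F\setminus S)$, once for each $S$.

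**A first strategy.** Let each officer $i$ run multiplicative weights on $E_i$ (Freund & Schapire, 1997). In each round, the adversary picks a path $P$ maximizing $\Phi(y,P)$ for the current profile $y$. Edge $e$ of officer $i$ then has loss $U((e,x_{-i}),P)\in[0,1]$. After $O(\eta^{-1}\log m)$ rounds, every officer has average regret at most $\theta$. By (5), the uniform distribution $q_0$ on the chosen paths satisfies $\Phi(y,q_0)\ge v^*-\eta-\theta^2=v^*-2\eta$ for all $y$.

**Reducing the support.** Put $J=\lceil1/\theta\rceil$. Group the paths of $q_0$ by their value and by $S=P\cap F$. For one group, let $\varphi(e)$ be the conditional probability that its path uses $e$.

The capacities $\lceil J\varphi(e)\rceil$ admit a flow of value $J$ from $s$ to the targets of the group's value. So $J$ augmentations give an integral flow, from which we extract $J$ paths. These paths avoid $F\setminus S$ and use each edge $e$ at most $J\varphi(e)+1$ times. Distribute the group's probability equally among them.

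For every $y$, this increases the conditional expectation of each $y_i(P)$ by at most $1/J$. It thus decreases the conditional expectation of $\Phi_S$ by at most $\theta/J\le\eta$. Doing this for all groups gives a distribution $q$ with the stated support and running time, and

$$\Phi(y,q)\ge v^*-3\eta\qquad\text{for all }y.$$

**Equilibrium.** Taking $y=x$ gives $U(x,q)\ge v^*-3\eta\ge\bar U(x)-4\eta$. So the adversary gains at most $4\eta$ by deviating. Taking $y=(y_i,x_{-i})$ and using $U(x,q)\le v^*+\eta$ gives

$$\frac\theta k\Bigl(U(x,q)-U\bigl((y_i,x_{-i}),q\bigr)\Bigr)\le4\eta .$$

So no officer gains more than $4k\sqrt\eta$. □

### B. Proofs for Section 6

*Proof of Theorem 4.* We reduce from Clique. Let the input graph have $h\ge1$ edges, and let $\kappa$ be the required clique size. We may assume that the graph has at least $\kappa$ vertices and that $\binom\kappa2\le h$.

The network has a source $s$, a target $t$ of value 1, and one node for each vertex $u$ and each edge $f$ of the input graph. Officer 1 guards the red edges and officer 2 guards the blue edges. The edges are partitioned into the following $s$–$t$ paths, called *lanes*:

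- for each incidence $u\in f$, an all-red lane $s,u,f,t$;
- for each $u$, $h+1$ lanes $s,u,t$, each blue and then red;
- for each $f$, one lane $s,f,t$, blue and then red.

An $s$–$t$ cut is *tight* if it contains exactly one edge of each lane. This holds exactly when its source side contains both ends of each $f$ that it contains. If that side has $n'$ vertex nodes and $h'$ edge nodes, a tight cut has $2h+(h+1)n'+h'$ red edges. Since $h'\le h$, a tight cut with $2h+(h+1)\kappa+\binom\kappa2$ red edges exists exactly when there is a $\kappa$-clique.

Add one-edge lanes of a single color so that this red count corresponds to equal numbers of red and blue edges. There are now $2a$ lanes for some $a\le m$, and a clique exists exactly when some tight cut has $a$ edges of each color. Given such a cut, each officer can play uniformly on her $a$ edges of it. This gives $v^*\le1-1/a$.

Conversely, put $\gamma=1/(25a^3)$ and $D=1/a-\gamma\ge1/(2a)$. Suppose $\bar U(x)\le1-D$. Then every $s$–$t$ path satisfies

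$$x_1(P)+x_2(P)-x_1(P)x_2(P)\ge D .$$

Summing over lanes gives $\sum_Px_1(P)x_2(P)\le2-2aD=2a\gamma$.

Say that a lane is *owned* by the officer with the larger probability on it, breaking ties arbitrarily. The owner's probability is at least $D/2\ge1/(4a)$. Hence the non-owners' probabilities sum to at most $8a^2\gamma$. An officer owning $a+1$ lanes would spend at least $(a+1)D-8a^2\gamma>1$. So each officer owns exactly $a$ lanes.

The distance from $s$ to $t$ is at least $D$. For $\theta\in[0,D)$, consider the cut around the ball of radius $\theta$ about $s$. An edge $e$ is in this cut for a set of radii of measure at most $|x(e)|$. Every such cut has at least $2a$ edges, so the cuts that are not tight have measure at most $2-2aD=2a\gamma$. The cuts containing a non-owner's edge have measure at most $8a^2\gamma$. Since $10a^2\gamma<D$, some ball gives a tight cut with $a$ edges of each color.

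This proves the gap with $v=1-1/a$. Moreover, when a clique exists, we can recover one from any $\gamma$-optimal profile by inspecting its balls. This proves the second claim. □

*Proof of Theorem 5.* **The algorithm.** Minimize $v\ge0$ over profiles $x$, subject to $c(P)(1-|x(P)|)\le v$ for every adversary path $P$. Shortest paths give a separation oracle for this linear program. Its optimum $v_0$ is at most $v^*$, because $\prod_i(1-z_i)\ge1-\sum_iz_i$. For an optimal solution $x$ and $z=\min\{|x(P)|,1\}$, convexity gives

$$U(x,P)\le c(P)e^{-z}\le c(P)(1-z+z/e)\le v_0+1/e .$$

**The hard problem.** We use the following form of Feige's (1998) result, stated as Proposition 3.2 in Barman et al. (2021). An instance is a regular $h$-uniform hypergraph on a vertex set $X$, with maps $\pi_{f,u}:[L]\to[R]$ for all hyperedges $f$ and vertices $u\in f$. For all fixed $h\ge2$ and $\delta>0$, there is a constant $R$ for which it is NP-hard to distinguish these cases:

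- *Yes:* there is a labeling $(\ell_u)$ under which, in every hyperedge $f$, all the values $\pi_{f,u}(\ell_u)$ agree.
- *No:* under every labeling, at most a $\delta$ fraction of the hyperedges contain two vertices whose values agree.

Choose a rational $\eta\in(0,1/2)$ with $\exp(-(1+\eta)/(1-\eta)^2)\ge1/e-\gamma$. Put $h=\lceil4/\eta^2\rceil$, $\delta=\eta/3$ and $Q=\lceil(1+1/\eta)L\rceil$.

**The game.** For each hyperedge $f$ and each map $\omega:[R]\to f$, create a *squad* of $Q$ officers. The squad *serves* $(u,\ell)$ if $u\in f$ and $\omega(\pi_{f,u}(\ell))=u$. Discard squads that serve nothing.

For each $u$, join $s$ to a common target $t$ of value 1 by a separate chain of $L$ stages. Stage $(u,\ell)$ consists of parallel edges, one for each officer in each squad serving it. Only that officer can guard that edge. If the hypergraph has degree $d$, each stage is served by $dh^{R-1}$ squads, and there are at most $|X|dh^{R-1}$ squads in all.

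**Yes case.** Each squad serves exactly one stage of the form $(u,\ell_u)$. All these stages can be fully guarded at once, so $v^*=0$.

**No case.** Fix any profile. Let $y(u,\ell)$ be the $L$th smallest probability on an edge of stage $(u,\ell)$. On chain $u$, the adversary can greedily choose an edge of probability at most $y(u,\ell)$ from each stage, with all the chosen edges belonging to different officers. This path has payoff at least $\prod_\ell(1-y(u,\ell))$.

In a squad serving $(u,\ell)$, at least $Q-L$ officers put probability at least $y(u,\ell)$ on that stage. So every squad satisfies

$$\sum_{(u,\ell)\text{ served}}y(u,\ell)\le\frac Q{Q-L}\le1+\eta.\tag{6}$$

Summing over squads gives $\sum_{u,\ell}y(u,\ell)\le(1+\eta)|X|$.

Call $u$ *heavy* if $y(u,\ell_u)\ge\eta$ for some label $\ell_u$. Give each heavy vertex such a label, and label the others arbitrarily. Suppose more than $\eta|X|$ vertices are heavy. By regularity, at least an $\eta/2$ fraction of the hyperedges contain at least $\eta h/2$ heavy vertices. Since $\delta<\eta/2$, one such hyperedge $f$ has pairwise distinct values $\pi_{f,u}(\ell_u)$. Some map $\omega$ sends each of these values to its own vertex. For the squad $(f,\omega)$, the sum in (6) is at least $\eta^2h/2\ge2$, a contradiction.

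Hence some vertex $u$ that is not heavy has $\sum_\ell y(u,\ell)\le(1+\eta)/(1-\eta)$. We have $1-y\ge e^{-y/(1-\eta)}$ for $0\le y\le\eta$. The greedy path on chain $u$ therefore has payoff at least $\exp(-(1+\eta)/(1-\eta)^2)\ge1/e-\gamma$.

Finally, the greedy paths can be computed in polynomial time from any profile. Given $\epsilon<1/e$, choose $\gamma<1/e-\epsilon$. Evaluating the greedy paths against an $\epsilon$-optimal profile then distinguishes the two cases. □
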